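# A Short Proof of the Convergence Rate of a Smoothing Accelerated Projection Algorithm for Penalized Distributed Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this article, a short proof is given of the main theorem of Zhao, Liao, and He on their distributed smoothing accelerated projection algorithm (DSAPA). If the smoothing parameters decay like $k^{-\theta}$, the error in the penalized objective is $O(1/k^\theta)$ for $\theta\in(0,1)$ and $O(\log(k)/k)$ for $\theta=1$, and every cluster point solves the penalized problem. Like the original proof, ours requires that this problem have a solution, that the smoothing functions be convex and smooth on the whole space, and that the step sizes satisfy the descent inequality. First, the smoothed objectives are shifted so that they decrease to the true one. Then, one inequality at one point per iteration gives the rate, with explicit constants. The original theorem also asserts that the cluster points solve the consensus problem. Two examples show that this clause is false as stated. We prove it for linearly regular local sets and a larger, explicit penalty parameter.**

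***Index Terms*—Convergence rate, exact penalty, nonsmooth convex optimization, smoothing approximation.**

## I. Introduction

In distributed optimization, the agents of a network minimize a sum of private objectives while communicating only with their neighbors. For nonsmooth objectives with local set constraints, Nedić et al. [2] proposed a projected subgradient algorithm, and Liu et al. [3] obtained the rate $O(1/\sqrt k)$ for it. Li et al. [4] replaced the consensus constraints by a 1-norm penalty. Zhao, Liao, and He [1] smoothed the penalized objective and added extrapolation. Their main result, [1, Theorem 1], gives the resulting DSAPA the rate $O(\log(k)/k)$ for the best choice of its decay exponent.

Such rates were first studied in the centralized setting. Nesterov [5] combined acceleration with a fixed smoothing parameter. Orabona et al. [7] and Boţ and Hendrich [8] let the parameter of a Moreau envelope decrease and obtained $O(\log(k)/k)$. Tran-Dinh [9] and Boţ and Böhm [10] removed the logarithm for quadratic smoothing with suitably coupled parameters. Bian [11] combined general smoothing functions with the algorithm of Beck and Teboulle [6], and Wu and Bian [12] proved convergence of the iterates for a related method. Nishioka and Kanno [13] gave a simplified proof for a variant whose iterates all remain feasible. The arguments in [7] and [13] are the shortest that we know. Both use a momentum recursion different from that of DSAPA, so neither covers it as written.

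The length of these proofs has two sources.

1) The new iterate must be compared with both the previous iterate and a minimizer, and the two comparisons must be recombined.
2) The objective changes at every iteration, so consecutive estimates concern different functions.

Each difficulty has a known remedy. The first disappears if one compares with a single convex combination of the two points, as in [7], [10], [14], and [15]. The second is handled by adding a multiple of the smoothing parameter to the objective, as in [1], [12], and [13]. Neither device is ours, nor is the practice of bounding the momentum parameters by induction [7], [10]. This article contributes the following.

1) We make the shift first and apply the single comparison to the shifted function. Both difficulties are then settled by one three-line chain, (16). The proof needs neither the recombination in [1] and [13], nor the second chain of estimates in [13], nor the summation by parts in [7] (see Table I).
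2) The proof is self-contained and has five displays, in place of [1, (14)–(28), (39)–(44)]. It covers all $\theta,a\in(0,1]$, every penalty parameter, and agent-dependent step sizes. It assumes a minimizer, global smoothness, and the descent inequality, all of which the proof in [1] also uses (see Remark 1). It is still a Lyapunov argument, and the saving over [7] and [13] is smaller than the saving over [1].
3) We show that the penalty is not exact under the hypotheses of [1], so one clause of [1, Theorem 1] cannot be proved. We establish that clause under linear regularity and a corrected penalty threshold.

**TABLE I. Comparison of Different Proofs**

| Proof | Covers DSAPA | Comparison points per step | Change of smoothing parameter | Bounds on momentum parameters |
|---|---|---|---|---|
| [1] | Yes | two, then recombined | shift inserted into each comparison | integral estimates |
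| [7] | No | one | error terms, summed by parts | induction |
| [13] | No | two, then recombined | shift, in a second chain of estimates | induction |
| This article | Yes | one | shift, made in advance | induction |

Section II collects the elementary facts that are used. Section III states the problem and its penalized form. Section IV contains the algorithm and the proof of the theorem. Section V gives the two counterexamples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the 1-norm, and $\|x\|_M^2=x^TMx$. A vector $x\in R^{mn}$ has blocks $x_1,\dots,x_m\in R^n$, and $\nabla_i$ is the gradient with respect to $x_i$. Gradients are never taken with respect to smoothing parameters.

## II. Preliminary Results

### A. Projection Operator

Let $S\subset R^n$ be nonempty, closed, and convex. We write $P_S(v)$ for the point of $S$ nearest to $v$, and $d_S(v)=\|v-P_S(v)\|$. The projection satisfies

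$$(v-P_S(v))^T(u-P_S(v))\le 0\qquad\forall u\in S. \tag{1}$$

### B. Convex Analysis

A convex function $g:R^n\to R$ is continuous. If it has a $\beta$-Lipschitz gradient, then for all $y,d\in R^n$,

$$0\le g(y+d)-g(y)-\nabla g(y)^Td\le\frac{\beta}{2}\|d\|^2. \tag{2}$$

### C. Smoothing Approximation

*Definition 1:* A function $\hat g:R^n\times[0,\infty)\to R$ with $\hat g(\cdot,0)=g$ is a smoothing function of $g$ on $S$, with constants $(\kappa_g,\mathfrak l_g)$, if the following hold.

i) For $\mu>0$, $\hat g(\cdot,\mu)$ is convex and has an $(\mathfrak l_g/\mu)$-Lipschitz gradient on $R^n$.

ii) $|\hat g(v,\mu)-\hat g(v,\nu)|\le\kappa_g|\mu-\nu|$ for all $v\in S$ and $\mu,\nu\ge0$.

These conditions correspond to items i), ii), vi), and vii) of [1, Definition 1]. The other items are not needed.

As in [1], the 1-norm is smoothed by

$$\hat h(v,\mu)=\sum_{\tau=1}^n\phi(v_\tau,\mu),\qquad \phi(r,\mu)=\begin{cases}|r|,&|r|\ge\mu\\[2pt] \dfrac{r^2}{2\mu}+\dfrac\mu2,&|r|<\mu.\end{cases} \tag{3}$$

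The derivative $\partial_r\phi$ is nondecreasing and $(1/\mu)$-Lipschitz in $r$, and $0\le\partial_\mu\phi\le1/2$. Hence $\hat h$ is a smoothing function of $\|\cdot\|_1$ on $R^n$ with constants $(n/2,1)$.

### D. Graph Theory

The agents $1,\dots,m$ are the nodes of an undirected graph, and $\mathcal N_i$ is the set of neighbors of agent $i$. The graph is connected if any two nodes are joined by a path.

## III. Nonsmooth Convex Optimization Problem and Its Reformulation

### A. Problem Formulation

Agent $i$ holds a function $f_i:R^n\to R$ and a nonempty closed convex set $\Omega_i\subset R^n$. With $\Omega=\Omega_1\times\dots\times\Omega_m$, the consensus problem [1, (8)] is

$$\min_{x\in\Omega}\ F(x)=\sum_{i=1}^mf_i(x_i)\quad\text{s.t. }x_i=x_j\ \text{ for all } i \text{ and } j\in\mathcal N_i. \tag{4}$$

*Assumption 1:* Each $f_i$ is $l_i$-Lipschitz on $\Omega_i$.

*Assumption 2:* Each $f_i$ is convex and has a smoothing function $\hat f_i$ on $\Omega_i$ with constants $(\kappa_i,\mathfrak l_i)$.

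*Assumption 3:* The graph is connected.

### B. Reformulation

For $\Upsilon>0$, the penalized problem [1, (9)] is

$$\min_{x\in\Omega}\ \Gamma(x)=F(x)+\Upsilon h(x),\qquad h(x)=\frac12\sum_{i=1}^m\sum_{j\in\mathcal N_i}\|x_i-x_j\|_1. \tag{5}$$

According to [1, Lemma 3], problems (4) and (5) are equivalent when $\Upsilon\ge\sqrt m\max_il_i$. Section V shows that this is false, and the next lemma replaces it. The lemma combines the path argument of [4] with linear regularity, which was used for exact penalties in [16]. It plays no part in the proof of the rate.

*Lemma 1 (Sufficient condition):* Let Assumptions 1 and 3 hold. Suppose that $X=\bigcap_i\Omega_i$ is nonempty and that, for some $\rho\ge0$,

$$d_X(v)\le\rho\max_i d_{\Omega_i}(v)\qquad\forall v\in\Omega_1. \tag{6}$$

If $\Upsilon>\Upsilon_0:=(1+\rho)\sum_il_i$, then (4) and (5) have the same solutions.

*Proof:* Let $x\in\Omega$. Summing along a path from $1$ to $i$ gives $d_{\Omega_i}(x_1)\le\|x_1-x_i\|\le h(x)$. By (6), the point $v=P_X(x_1)$ therefore satisfies $\|v-x_i\|\le(1+\rho)h(x)$ for all $i$. The vector $\bar x=(v,\dots,v)$ is feasible for (4), and

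$$\Gamma(\bar x)=F(\bar x)\le F(x)+\Upsilon_0h(x)=\Gamma(x)-(\Upsilon-\Upsilon_0)h(x).$$

Thus every point of $\Omega$ that is infeasible for (4) has a larger value of $\Gamma$ than some feasible point. Since $\Gamma=F$ at feasible points, the solution sets coincide. ■

Condition (6) holds with $\rho=0$ if the sets $\Omega_i$ are equal. It holds for some $\rho$ if they are polyhedra with a common point, such as boxes and affine sets. This follows from Hoffman's theorem [17]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

## IV. Main Results

### A. Distributed Smoothing Accelerated Projection Algorithm (DSAPA)

For $\boldsymbol\mu=(\mu_1,\dots,\mu_m)$, let

$$\hat\Gamma(x,\boldsymbol\mu)=\sum_{i=1}^m\hat f_i(x_i,\mu_i)+\frac\Upsilon2\sum_{i=1}^m\sum_{j\in\mathcal N_i}\hat h(x_i-x_j,\mu_i). \tag{7}$$

This function is convex in $x$, and $\hat\Gamma(\cdot,\mathbf 0)=\Gamma$. Fix $\boldsymbol\mu^0$ with positive entries and put $\kappa=\sum_i(\kappa_i+n\Upsilon|\mathcal N_i|/4)\mu_i^0$. Applying Definition 1 to each term gives

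$$|\hat\Gamma(x,s\boldsymbol\mu^0)-\hat\Gamma(x,s'\boldsymbol\mu^0)|\le\kappa|s-s'|\qquad\forall x\in\Omega,\ s,s'\ge0. \tag{8}$$

Let $\theta,a\in(0,1]$, $s_k=(k+1)^{-\theta}$, and $\boldsymbol\mu^k=s_k\boldsymbol\mu^0$. Starting from $x^0=y^0\in\Omega$ and $t_0=1$, DSAPA computes

$$\begin{cases}
x_i^{k+1}=P_{\Omega_i}\Big(y_i^k-\dfrac{\mu_i^k}{L_i}\nabla_i\hat\Gamma(y^k,\boldsymbol\mu^k)\Big),\quad i=1,\dots,m\\[6pt]
t_{k+1}=\dfrac a2+t_k\sqrt{s_k/s_{k+1}}\\[6pt]
y^{k+1}=x^{k+1}+\dfrac{t_k-1}{t_{k+1}}(x^{k+1}-x^k).
\end{cases} \tag{9}$$

Let $M$ be the block diagonal matrix with blocks $(L_i/\mu_i^0)I_n$.

*Assumption 4 (Descent inequality):* The constants $L_i>0$ are such that, for all $k\ge0$ and $y,d\in R^{mn}$,

$$\hat\Gamma(y+d,\boldsymbol\mu^k)\le\hat\Gamma(y,\boldsymbol\mu^k)+\nabla\hat\Gamma(y,\boldsymbol\mu^k)^Td+\frac{1}{2s_k}\|d\|_M^2. \tag{10}$$

The agents can enforce this with local information.

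*Proposition 1:* Under Assumption 2, Assumption 4 holds whenever

$$L_i\ge\mathfrak l_i+\Upsilon\sum_{j\in\mathcal N_i}\big(1+\mu_i^0/\mu_j^0\big),\qquad i=1,\dots,m. \tag{11}$$

*Proof:* See Appendix A. ■

*Remark 1:* Where [1] is ambiguous, we follow what its proof uses.

1) Iteration (9) is the compact form [1, (13)], for which the theorem is stated. It agrees with the agentwise form [1, (12)] when the $\mu_i^0$ are equal. The factor $t_k$ stands outside the square root, as in [1, (41)], and does not depend on the agent.
2) Assumption 4 is what justifies the first inequality in [1, (44)]. The printed formula $L_i=(\mathfrak l_i+\Upsilon|\mathcal N_i|)/\mu_i$ satisfies (11) if $\mu_i$ denotes a common initial value of at most $1/2$, but in general it need not satisfy (10). Neither the proof in [1] nor ours covers step sizes that violate (10).
3) Convexity and smoothness are required on the whole space because $y^k$ may leave $\Omega$. They are used in this form in [1, Proposition 2]. A minimizer $x^*$ is presupposed by the statement of [1, Theorem 1].

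### B. Convergence Rate

*Theorem 1:* Let $\Upsilon>0$ and $\theta,a\in(0,1]$, let Assumptions 2 and 4 hold, and let $x^*$ solve (5). Then the iterates of (9) satisfy, for all $k\ge1$,

$$\Gamma(x^k)-\Gamma(x^*)\le\frac{2\|x^0-x^*\|_M^2+8\kappa\sum_{j=1}^kj^{1-2\theta}}{a^2k^{2-\theta}}=\begin{cases}O\big(1/k^{\theta}\big),&\theta\in(0,1)\\[2pt] O\big(\log(k)/k\big),&\theta=1.\end{cases} \tag{12}$$

Every cluster point of $\{x^k\}$ solves (5). It also solves (4) whenever the two problems have the same solutions, in particular under the hypotheses of Lemma 1.

*Proof:* *Step 1 (Shift).* Define the convex functions $G_k(x)=\hat\Gamma(x,\boldsymbol\mu^k)+\kappa s_k-\Gamma(x^*)$. For $x\in\Omega$, (8) shows that $s\mapsto\hat\Gamma(x,s\boldsymbol\mu^0)+\kappa s$ is nondecreasing and $2\kappa$-Lipschitz. Its value at $s=0$ is $\Gamma(x)$. Hence

$$0\le\Gamma-\Gamma(x^*)\le G_{k+1}\le G_k\ \text{ on }\Omega,\qquad G_k(x^*)\le2\kappa s_k. \tag{13}$$

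*Step 2 (One comparison).* Let $u^k=(1-1/t_k)x^k+x^*/t_k$. This point lies in $\Omega$, because $x^k\in\Omega$ and $t_k$ increases from $t_0=1$. We have

$$\begin{aligned}
s_k\big(G_k(x^{k+1})-G_k(u^k)\big)&\le s_k\nabla G_k(y^k)^T(x^{k+1}-u^k)+\tfrac12\|x^{k+1}-y^k\|_M^2\\
&\le(y^k-x^{k+1})^TM(x^{k+1}-u^k)+\tfrac12\|x^{k+1}-y^k\|_M^2\\
&=\tfrac12\|y^k-u^k\|_M^2-\tfrac12\|x^{k+1}-u^k\|_M^2.
\end{aligned} \tag{14}$$

The first line uses (10) and the convexity of $G_k$. The second is (1) for each agent, multiplied by $L_i/\mu_i^0$ and summed over $i$.

*Step 3 (Recursion).* For $k\ge1$, the last two lines of (9) and $a\le1$ give

$$\begin{gathered}
t_k(y^k-u^k)=(t_{k-1}-1)(x^k-x^{k-1})+x^k-x^*=t_{k-1}(x^k-u^{k-1}),\\
s_kt_k(t_k-1)\le s_k(t_k-a/2)^2=s_{k-1}t_{k-1}^2.
\end{gathered} \tag{15}$$

Put $E_k=s_kt_k^2G_k(x^{k+1})+\frac12t_k^2\|x^{k+1}-u^k\|_M^2$. Using (14), then convexity, and then (13) and (15), we obtain

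$$\begin{aligned}
E_k&\le s_kt_k^2G_k(u^k)+\tfrac12t_k^2\|y^k-u^k\|_M^2\\
&\le s_kt_k(t_k-1)G_k(x^k)+\tfrac12t_k^2\|y^k-u^k\|_M^2+s_kt_kG_k(x^*)\\
&\le E_{k-1}+2\kappa s_k^2t_k.
\end{aligned} \tag{16}$$

Since $t_0=1$, $y^0=x^0$, and $u^0=x^*$, this also holds for $k=0$ with $E_{-1}=\frac12\|x^0-x^*\|_M^2$.

*Step 4 (Summation).* By (9), $t_k+a/2\le t_{k+1}\le\frac12+t_k\sqrt{(k+2)/(k+1)}$. As $\sqrt{(k+1)(k+2)}\le k+\frac32$, induction yields

$$a(k+1)/2\le t_k\le k+1. \tag{17}$$

Summing (16) therefore gives $E_{k-1}\le E_{-1}+2\kappa\sum_{j=1}^kj^{1-2\theta}$. On the other hand, (13) and (17) give $E_{k-1}\ge\frac14a^2k^{2-\theta}(\Gamma(x^k)-\Gamma(x^*))$. This proves (12), because the sum is $O(k^{2-2\theta})$ for $\theta<1$ and at most $1+\log k$ for $\theta=1$.

Finally, $\Gamma(x^k)\to\Gamma(x^*)$, $\Gamma$ is continuous, and $\Omega$ is closed. Hence every cluster point solves (5), and the last assertion follows. ■

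## V. Counterexamples

In [1, Theorem 1], the cluster points are said to solve (4) as soon as Assumptions 1–3 hold and $\Upsilon\ge\sqrt m\max_il_i$. The supporting argument, [1, (11)], has two gaps. Its Lipschitz estimate omits a factor $\sqrt m$, and the average of the $x_i$ need not belong to the local sets. Each gap leads to a counterexample.

In both examples, Assumptions 1–3 hold with $l_i=1$, and the $f_i$ are smoothed by translates of $\phi$ in (3).

*Example 1 (The threshold is too small):* Let $n=1$, let $m\ge6$ be even, and let the graph be the path $1,2,\dots,m$. Take $\Omega_i=[-1,1]$ and

$$f_i(v)=|v+1|\ \ (i\le m/2),\qquad f_i(v)=|v-1|\ \ (i>m/2).$$

Every feasible point of (4) has $\Gamma=m$. The point with $x_i=-1$ for $i\le m/2$ and $x_i=1$ otherwise has $\Gamma=2\Upsilon$. Thus, for $\Upsilon<m/2$, and in particular for $\Upsilon=\sqrt m$, no solution of (5) is feasible for (4).

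Here $\Upsilon_0=m$, so the threshold in Lemma 1 is within a factor of two of the best possible one for this example. The obstruction is a cut with a single edge, in line with the cut condition for total variation penalties in [18].

*Example 2 (No threshold suffices without regularity):* Let $m=n=2$, with the two agents joined by an edge. Take

$$\Omega_1=\{(p,q):p^2\le q\le1\},\qquad\Omega_2=[-1,1]\times\{0\},\qquad f_1(p,q)=f_2(p,q)=|p-1|.$$

The only feasible point of (4) is $x_1=x_2=(0,0)$, where $\Gamma=2$. For any $\Upsilon>0$ and $0<\varepsilon<\min\{1,2/\Upsilon\}$, the point $x_1=(\varepsilon,\varepsilon^2)$, $x_2=(\varepsilon,0)$ lies in $\Omega$ and has

$$\Gamma=2-2\varepsilon+\Upsilon\varepsilon^2<2.$$

Again no solution of (5) is feasible for (4).

In both examples $\Omega$ is compact, so (5) has a solution and DSAPA has cluster points. With step sizes chosen by (11), Theorem 1 shows that all of them solve (5). Hence none of them solves (4).

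## VI. Conclusion

We have proved the convergence rates of DSAPA, and the optimality of its cluster points for the penalized problem, under the conditions that the original proof uses: existence of a minimizer, globally smooth convex approximations, and the descent inequality. Once the smoothed objectives are shifted to form a decreasing sequence, one comparison per iteration is enough. The passage to the consensus problem fails under the original hypotheses. It is valid for Lipschitz objectives on a connected graph when the local sets satisfy (6) and $\Upsilon>(1+\rho)\sum_il_i$.

## Appendix A: Proof of Proposition 1

*Proof:* Apply (2) to each term of (7), and use $\|d_i-d_j\|^2\le2\|d_i\|^2+2\|d_j\|^2$. The linearization error of $\hat\Gamma(\cdot,\boldsymbol\mu^k)$ is then at most

$$\sum_{i=1}^m\frac{1}{2\mu_i^k}\Big(\mathfrak l_i\|d_i\|^2+\Upsilon\sum_{j\in\mathcal N_i}\big(\|d_i\|^2+\|d_j\|^2\big)\Big)=\sum_{i=1}^m\frac{\|d_i\|^2}{2\mu_i^k}\Big(\mathfrak l_i+\Upsilon\sum_{j\in\mathcal N_i}\Big(1+\frac{\mu_i^0}{\mu_j^0}\Big)\Big).$$

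The equality holds because the graph is undirected and $\mu_i^k/\mu_j^k=\mu_i^0/\mu_j^0$. By (11), the right-hand side is at most $\|d\|_M^2/(2s_k)$. ■
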